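# On Chase Termination Beyond the T-Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditions under which every standard chase sequence, on every database instance, has polynomial length. Meier, Schmidt and Lausen gave this guarantee for their $T$-hierarchy. We obtain it for a new hierarchy $D[1]\subsetneq D[2]\subsetneq\cdots$ of decidable conditions on TGDs and EGDs. Its union contains all TGD sets in the $T$-hierarchy (with three slips in its definition corrected), all safe sets of TGDs and EGDs, and all TGD sets whose Skolem chase always terminates. Already $D[1]$ contains a set outside these classes. For TGDs with one head atom and arbitrary bodies, the hierarchy is exact: a set is in $D[k]$ if and only if no chase sequence creates a null of nesting depth above $k$. For such members we also compute the exact exponent of the worst-case chase length. Membership in $D[k]$ is 2EXPTIME-complete for fixed $k\ge2$, and 3EXPTIME-complete if $k$ is given in unary. Finally, no decidable hierarchy captures bounded depth for TGDs with two head atoms, or polynomial length for TGDs with one.

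## 1 Introduction

The chase repairs a database instance that violates a set of constraints. It underlies algorithms for constraint implication, query optimization and data exchange [9, 10]. A repair may introduce null values, which may cause further violations, so the procedure need not terminate.

As an example, take a graph with edge relation $E$, special nodes $S$, hubs $H$ and a reachability relation $R$. Let $\Sigma_0$ consist of

- $\beta_1$: $S(x)\to\exists y\,E(x,y)$
- $\beta_2$: $E(x,y),H(z)\to E(y,z)$
- $\beta_3$: $E(x,y)\to R(x,y)$
- $\beta_4$: $R(x,y),E(y,z)\to R(x,z)$
- $\beta_5$: $R(x,y)\to S(x)$.

A null created by $\beta_1$ can become a special node. To do so it must first receive an outgoing edge, and then $\beta_1$ holds for it. Hence the chase always terminates. However, arbitrarily many steps may lie between the creation of that edge and the moment at which it matters.

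Termination is undecidable [9], so one looks for sufficient conditions. Starting from weak acyclicity [10] and stratification [9], Meier, Schmidt and Lausen [17] introduced safety and the $T$-hierarchy, whose level $T[k]$ inspects chains of $k$ constraints. Their main theorem is a polynomial bound on all chase sequences for $\Sigma\in T[k]$. Other conditions, such as super-weak acyclicity [16] and model-faithful acyclicity [7], imply termination of the Skolem chase. Restricted model-faithful acyclicity (RMFA) [3] covers sequences that give priority to full TGDs. None of these recognizes $\Sigma_0$.

The closest work concerns explicit bounds on depth. Zhang, Zhang and You [18] bound the nesting depth of nulls in the Skolem chase. Karimi, Zhang and You [14] carry this idea to the standard chase, with a test whose negative answer is inconclusive. Delivorias et al. [8] decide a given bound on the depth of *derivations*, a requirement that already excludes transitive closure. In other directions, termination is decidable for guarded and for sticky single-head TGDs [11], and there are conditions that allow superpolynomial chases when full TGDs have priority [13].

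**Data-independent chase termination.** We define classes $D[k]$ that guarantee a polynomial bound on all chase sequences. For single-head TGDs, $D[k]$ is exactly the class of sets whose nulls never exceed depth $k$ (Theorem 1). On such TGDs the hierarchy therefore subsumes every condition that bounds the depth of nulls in all chase sequences, and for its members we determine the exact degree of the polynomial (Theorem 2). For TGDs with arbitrary heads, it strictly extends both the $T$-hierarchy and Skolem termination (Theorem 3). In the presence of EGDs we prove that it contains the safe sets, but we do not claim that it contains all of $T[k]$.

**An algorithm.** Membership in $D[k]$ is decidable (Theorem 4), although the definition refers to all instances and all orders of steps. This rests on two ideas.

*(1) Batches.* We unfold a chase sequence into a tree. Unfolding copies steps, and one copy might satisfy another. We avoid this by letting several violations of one constraint be repaired simultaneously. For single-head TGDs this changes nothing.

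*(2) Clocks.* Each node of the tree records the order in which certain small queries first become true. These local orders suffice to certify that each violation still exists when it is repaired.

The use of proof trees with partial query matches goes back to work on Datalog containment [6]. What we add is the treatment of the order of steps.

**Lower bounds.** The complexity of the algorithm is optimal (Theorem 5). Exactness cannot be extended to two head atoms, nor from bounded depth to polynomial length (Theorem 6).

**Application.** A variant of the hierarchy, for sequences that give priority to full TGDs, strictly extends RMFA on constant-free TGDs (Theorem 7).

**Structure.** Section 2 fixes notation. Section 3 develops the hierarchy and the algorithm. Section 4 proves the lower bounds, Section 5 gives the application, and Section 6 concludes.

## 2 Preliminaries

**Databases.** An instance $I$ is a finite set of atoms over constants and labeled nulls, and $dom(I)$ is the set of its arguments. A *match* of a set $q$ of atoms in $I$ is an assignment $g$ of the variables of $q$ with $g(q)\subseteq I$. The $i$-th position of relation $R$ is written $R^i$.

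**Constraints.** A TGD has the form $\phi\to\exists\bar y\,\psi$, and an EGD has the form $\phi\to x=x'$ with $x,x'$ in $\phi$. The body $\phi$ and the head $\psi$ are sets of atoms over variables and constants. The *frontier* of a TGD consists of the variables shared by body and head. A TGD is *full* if $\bar y$ is empty, and *single-head* if $\psi$ is one atom. Throughout, $\Sigma$ is a finite set of constraints of total length $N\ge2$, and instances use only its relations.

**Chase.** A match $\mu$ of the body of a TGD is a *violation* if $\mu(\psi)$ has no match. A chase step repairs a violation by adding $\mu(\psi)$, with fresh nulls for $\bar y$. An *oblivious* step does the same without requiring a violation. An EGD step applies if $\mu(x)\ne\mu(x')$. It replaces a null among these two values by the other value, and the chase fails if both are constants. A chase sequence is any sequence of chase steps. We impose no order and no fairness condition.

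**Depth.** In a sequence of TGD steps, constants and values of the initial instance have depth 0. A fresh null has depth one more than the largest depth of a frontier value of its step, where $\max\emptyset=0$.

**Terms.** The values that may occur in initial instances are *base values*. Those not occurring in $\Sigma$ are *parameters*. Terms are built from base values with one function symbol $f_{\alpha,y}$ for each TGD $\alpha$ and existential variable $y$ of $\alpha$. Its arguments correspond to the frontier of $\alpha$. The depth of a term is its nesting depth. Matches treat terms as indivisible values. A term *occurs* in an atom if it is an argument of it, whereas the *parameters of* an atom include those nested inside its terms.

## 3 Data-independent Termination

We first recall the conditions of [17]. We then define the $D$-hierarchy, compare it with them, and show how to decide it.

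### 3.1 Safety and the T-Hierarchy

**Definition 1** (see [17]). The *affected* positions form the least set containing the head positions of all existential variables, and of all frontier variables whose body positions are all affected. For each such frontier variable, the *propagation graph* has edges from its body positions to its head positions. It also has *special* edges from these body positions to the positions of the existential variables of the same TGD. The set $\Sigma$ is *safe* if no cycle contains a special edge.

**Definition 2** (see [17]). Let $\Sigma$ be a set of TGDs and $k\ge2$. A *$k$-window* consists of oblivious steps $I_0\to\dots\to I_{k-1}$ with TGDs $\alpha_1,\dots,\alpha_{k-1}$, together with a violation $\mu$ of a TGD $\alpha_k$ in $I_{k-1}$, such that

- $\mu$ is not a violation in $I_0$, and
- if any one step is omitted, then a later step cannot be executed or $\mu$ is not a violation at the end.

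The window is *$F$-admissible* if some frontier value of $\mu$ is a null that occurs in $I_0$ only at positions in $F$. The *minimal $k$-restriction system* is the least pair of a graph $G$ on $\Sigma$ and a set $F$ of positions such that

- every $F$-admissible $k$-window contributes the edges $\alpha_1\to\dots\to\alpha_k$, and
- if $\alpha$ is an endpoint of an edge, then $F$ contains the head positions of its existential variables, and of its frontier variables whose body positions all lie in $F$.

Positions that occur in no body are disregarded here. The set $\Sigma$ is *$k$-reducible* if it is safe, or if every strongly connected component of $G$ containing a cycle is a $k$-reducible proper subset of $\Sigma$. The class $T[k]$ consists of the sets that are $k'$-reducible for some $2\le k'\le k$.

*Remark.* This corrects three slips in [17]. Each of them, taken literally, admits a non-terminating set.

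1. There, the remaining steps must stay executable when a step is omitted. Then $S(x)\to\exists y\,E(x,y),S(y)$ has no 3-window.
2. There, a head position enters $F$ only if *all* its universal variables qualify. Then, for $k=2$, no cycle is found in $A(x)\to\exists y\,B(x,y)$; $\;B(x,y),C(w)\to D(y),D(w)$; $\;D(y)\to A(y)$.
3. The 2-restriction systems of [17] close $F$ under both endpoints of an edge, as we do, but the general definition mentions only the first endpoint. Then, for $k=2$, no cycle is found in $S(x)\to\exists y\,R(x,y)$; $\;R(x,y)\to A(y)$; $\;R(x,y)\to B(y)$; $\;A(y),B(y)\to S(y)$.

**Example 1.** The set $\Sigma_0$ lies in no $T[k]$. Start from $S(a)$, $H(c_0)$ and an $E$-path $c_0,\dots,c_k$. Derive
$$E(a,n),\ E(n,c_0),\ R(n,c_0),\dots,R(n,c_k),\ S(n),$$
and finally apply $\beta_1$ obliviously to $n$.

Any $k$ consecutive steps give a $k$-window, if $I_0$ consists of those of their body atoms that none of them produces. In particular, the last window does not contain $E(n,c_0)$. The first window is admissible because it creates $n$. In each later window, $n$ occurs in $I_0$ only in the output of the preceding step, at a position that the earlier windows have put into $F$.

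So $G$ is strongly connected. The set is not safe, because the cycle $E^2\to E^1\to R^1\to S^1\to E^2$ ends with a special edge. □

### 3.2 Runs

We name nulls by terms and allow several steps of one constraint at once, much as in the 1-parallel chase [1]. An EGD is represented by copying atoms, as in [12], from the deeper term to the shallower one, as in [4].

**Definition 3.** A *trigger* $\tau$ belongs to a constraint and has a body, a test and an output. Let $\mu$ map the body variables of the constraint to terms.

- For a TGD $\alpha:\phi\to\exists\bar y\,\psi$ with frontier $\bar x$, put $body(\tau)=\mu(\phi)$ and $test(\tau)=\mu(\psi)$. Obtain $out(\tau)$ from the test by replacing each $y\in\bar y$ with $f_{\alpha,y}(\mu(\bar x))$.
- For an EGD $\phi\to x=x'$, let $\{s,t\}=\{\mu(x),\mu(x')\}$ with $s\neq t$ and $depth(t)\le depth(s)$, and let $A$ be a ground atom. Put $body(\tau)=\mu(\phi)\cup\{A\}$ and $test(\tau)=out(\tau)=\{A[s/t]\}$, where every argument $s$ is replaced by $t$.

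A trigger is *active* in $J$ if its body is contained in $J$ and its test has no match in $J$.

**Definition 4.** A *run* is a finite sequence $J_0,\dots,J_m$ such that $J_0$ is an instance over base values, and $J_i$ is obtained from $J_{i-1}$ by adding the outputs of a *batch*. A batch is a finite set of triggers of one constraint, all active in $J_{i-1}$.

Two triggers of one TGD with equal frontier values are *duplicates*. Their common output matches their test, so they can only occur in the same batch, and all but one may be dropped. Every argument of an output is a constant of $\Sigma$, an argument of the body, or a newly formed term. Hence $f_{\alpha,y}(\bar t)$ first occurs in the output of the trigger of $\alpha$ with frontier values $\bar t$. We call this trigger its *creator*.

**Lemma 1.**

(a) For every finite chase sequence there is a run from the same instance, without duplicates, that has one TGD trigger for each TGD step. If $\Sigma$ has no EGDs, each null has the depth of the corresponding term.

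(b) If $\Sigma$ consists of single-head TGDs, then the triggers of a run without duplicates, listed batch by batch, form a chase sequence.

**Proof.** (a) Let $I$ be the current chase instance and $J$ the last instance of the run built so far. We maintain that $I\subseteq J$ after an injective renaming of the nulls of $I$. We also maintain a map $r$ with $r(J)\subseteq I$ that fixes $dom(I)$ and all constants. Initially $I=J$.

Consider a TGD step and its trigger. A match $g$ of the test in $J$ would give the match $r\circ g$ in $I$. So the trigger is active in $J$, and the terms it creates are new. Append it as a batch, name the fresh nulls by these terms, and let $r$ fix them.

Consider an EGD step that equates $s$ and $t$. If one of them is a constant, let it be $t$. Otherwise let $depth(t)\le depth(s)$. Up to renaming of nulls, the step yields $I[s/t]$. Append the batch that copies all $A\in I$ with $A[s/t]\notin J$, and compose $r$ with the replacement of $s$ by $t$.

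(b) The test of a trigger is one atom. If it matched the output of another trigger in its batch, the two would be duplicates. So each trigger is still a violation when its turn comes. □

### 3.3 The D-Hierarchy

**Definition 5.** For $k\ge1$, we put $\Sigma\in D[k]$ if no run of $\Sigma$ contains a term of depth greater than $k$.

**Example 2.** We have $\Sigma_0\in D[1]$. Indeed, if $t$ is not a base value, then $S(t)$ requires an earlier atom $R(t,\cdot)$. This requires an earlier atom $E(t,\cdot)$, which matches the test of $\beta_1$.

The TGDs $L_i(x,y)\to\exists z\,L_{i+1}(y,z)$ for $0\le i\le k$ form a set in $D[k+1]\setminus D[k]$. □

**Theorem 1.**

(a) If a set $\Sigma$ of TGDs and EGDs is in $D[k]$, there is a polynomial $Q$ such that every chase sequence from every instance $I$ has length at most $Q(|dom(I)|)$.

(b) A set of single-head TGDs is in $D[k]$ if and only if no chase sequence, from any instance, creates a null of depth greater than $k$.

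**Proof.** A term of depth at most $k$ has at most $N^{k+1}$ symbols. So there are polynomially many such terms over $dom(I)$ and the constants of $\Sigma$. By Lemma 1(a) there are polynomially many TGD steps. Each EGD step eliminates a null that was present initially or was created by a TGD step. This proves (a). Part (b) follows from the two parts of Lemma 1. □

We can also identify the degree of $Q$. Let $\Sigma\in D[k]$ be a set of TGDs that admits at least one chase step. Let $e(\Sigma)$ be the largest number of distinct parameters in the frontier values of a trigger that occurs in a run.

**Theorem 2.** For such $\Sigma$, chase sequences from instances with at most $n$ values have length $O(n^{e(\Sigma)})$. If $\Sigma$ is single-head, their maximum length is $\Theta(n^{e(\Sigma)})$.

**Proof.** Write $e=e(\Sigma)$. Each frontier tuple arises from one of finitely many tuples of terms by substituting values of the instance for at most $e$ placeholders. Lemma 1(a) gives the upper bound.

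For the lower bound, fix a run $J_0,\dots,J_l$ with a trigger that attains $e$, and let $C$ be the set of parameters of $J_0$. Take $m$ new copies of each $c\in C$. Let $s$ range over all maps that choose one copy of each $c$, and let $p$ send copies back to their originals.

Put $J_i'=\bigcup_s s(J_i)$, and replace each batch $B$ by $\bigcup_s s(B)$. Since $p(J'_i)=J_i$, a match of $test(s(\tau))$ in $J'_i$ yields a match of $test(\tau)$ in $J_i$. So we obtain a run. It starts with at most $m|C|+N$ values and has $m^e$ triggers with distinct frontier tuples. Drop duplicates and apply Lemma 1(b). □

### 3.4 Relation to Earlier Conditions

The *Skolem chase* of a TGD set closes an instance under the outputs of all triggers whose bodies are present.

**Theorem 3.** The union of the classes $D[k]$ contains

(a) every TGD set whose Skolem chase is finite on all instances,

(b) every safe set of TGDs and EGDs, and

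(c) every TGD set in the $T$-hierarchy of Definition 2.

The set $\Sigma_0\in D[1]$ belongs to none of these three classes.

The proof of (c) needs a stronger induction hypothesis. An *open run* is defined like a run, except that finitely many arbitrary atoms over base values may be added before each batch.

**Lemma 2.** The open runs of a safe set have bounded depth.

**Proof.** For an affected position $\pi$, let $rank(\pi)$ be the largest number of special edges on a path ending in $\pi$. It is finite by safety. We claim that unaffected positions hold only base values, and that an affected position $\pi$ holds only terms of depth at most $rank(\pi)+1$.

Added base atoms and EGD triggers preserve the claim. In a TGD trigger, a frontier variable with a value of positive depth occurs in the body only at affected positions. Its head positions are therefore affected and have at least the rank of each of its body positions. The existential positions are affected and have larger rank than these body positions. If all frontier values have depth 0, the new terms have depth 1. In each case the claim is preserved. □

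**Lemma 3.** Let $(G,F)$ be the minimal $k$-restriction system of a TGD set $\Sigma$, and let $d\ge1$. Suppose that the open runs of every strongly connected component of $G$ containing a cycle have depth at most $d$. Then the open runs of $\Sigma$ have depth less than $k+d|\Sigma|$.

**Proof.** Fix an open run without duplicates. Call a term *deep* if its depth is at least $k$. Call a trigger *heavy* if it has a frontier value of depth at least $k-1$. Deep terms are output only by heavy triggers, and heavy triggers create only deep terms. An edge or path between triggers means one between their TGDs in $G$.

The *history* of a trigger $\tau$ is the following sequence of oblivious steps. It starts from all base atoms supplied up to the batch of $\tau$ and executes the triggers of the earlier batches. At its end, $\tau$ is a violation.

*Extracting a window.* Suppose a sequence of oblivious steps ends with a violation $\tau$ that has a frontier null $n$ of depth at least $k-1$. Choose a minimal executable subsequence after which $body(\tau)$ is present. It contains the creator of every fresh null it uses, so it has at least $k-1$ steps. By minimality, its last $k-1$ steps form a $k$-window with $\tau$. This window is $F$-admissible if its last step creates $n$, or if $n$ occurs only at positions in $F$. In either case, $G$ has an edge from that last step to $\tau$.

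*Claim 1. A frontier value $n$ of depth at least $k-1$ occurs in the run only at positions in $F$.*

Let $\rho$ be its creator, and let $\tau$ be an earliest trigger with a frontier value created by $\rho$. Before the batch of $\tau$, the terms created by $\rho$ occur only in $out(\rho)$. Append to the history of $\tau$ a second execution of $\rho$ with new nulls. Let $\tau'$ be $\tau$ with the new nulls in place of the old ones.

The body of $\tau'$ is present. Identifying the new nulls with the old ones shows that $\tau'$ is a violation. The extracted window must end with the second execution of $\rho$, which creates a frontier null of $\tau'$ with the depth of $n$. So there is an edge from $\rho$ to $\tau$, and the positions at which $n$ is created lie in $F$.

Now proceed by induction over the batches. If a trigger $\sigma$ has $n$ as a frontier value, a window extracted from its history is admissible. So $\sigma$ is an endpoint of an edge, and the positions to which it copies $n$ lie in $F$. This proves Claim 1.

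A *support* is a set $S$ of heavy triggers of the run such that every body atom of a member that contains a deep term is output by a member from an earlier batch. The set of all heavy triggers is a support. A support contains the creator of every deep term in the bodies of its members. Write $\sigma\Rightarrow_S\tau$ if, for some body atom $A$ of $\tau\in S$ containing a deep term, $\sigma$ is the only member of $S$ from an earlier batch that outputs $A$. If $S$ is a minimal support containing $\tau$, every other member has a $\Rightarrow_S$-successor, and hence a $\Rightarrow_S$-chain to $\tau$.

*Claim 2. If $\sigma\Rightarrow_S\tau$, then there is a nonempty path from $\sigma$ to $\tau$.*

We use induction on the distance between the two batches, for all $S$ at once. Shrink $S$ to a minimal support containing $\tau$. This preserves $\sigma\Rightarrow_S\tau$ and its witness $A$. If $\sigma$ has a successor other than $\tau$, then it has a chain to $\tau$ whose links are all shorter, and the induction hypothesis applies.

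Otherwise $S\setminus\{\sigma,\tau\}$ is a support. Take a new null $t'$ for each deep term $t$, and use primes for the resulting copies of atoms and triggers. Execute the history of $\tau$, then the copies of the members of $S\setminus\{\sigma,\tau\}$ in batch order, and finally $\sigma'$. This is possible, because body atoms without deep terms are supplied by the history and the others by earlier copies. For the same reason $body(\tau')$ is present at the end.

Removing primes maps the final instance into the instance in which $\tau$ was active. So $\tau'$ is a violation. Only $\sigma'$ outputs $A'$, so the extracted window ends with $\sigma'$. It is admissible by Claim 1, since a primed null occurs only at positions of its original. This gives an edge from $\sigma$ to $\tau$ and proves Claim 2.

In particular, there is a path from the creator of a deep term to every trigger that has the term as a frontier value.

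*Bounding the depth.* A term of depth $h$ yields terms $n_1,\dots,n_h$ with creators $\rho_1,\dots,\rho_h$, where $n_i$ has depth $i$ and is a frontier value of $\rho_{i+1}$ for $i<h$. Suppose that $k\le i<j$ and that $\rho_i$ and $\rho_j$ belong to the same TGD.

Let $S$ be a minimal support containing $\rho_j$. Let $S_1$ be the least subset of $S$ that contains $\rho_i$ and every member of $S$ with a frontier value created in $S_1$. Then $\rho_i,\dots,\rho_j\in S_1$. By Claim 2, every member of $S_1$ lies on a nonempty path from $\rho_i$ to $\rho_j$. So all their TGDs lie in one component $C$ containing a cycle.

Regard all terms not created in $S_1$ as base values. Suppose a body atom of a member of $S_1$ contains a term created in $S_1$. Then the atom is output by an earlier member of $S$. That member creates the term or has it as a frontier value, so it belongs to $S_1$. All other body atoms are now over base values, and we add them just before they are needed.

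Up to renaming, the resulting instances are subsets of the original ones, so the triggers remain active. We obtain an open run of $C$ in which $n_j$ has depth at least $j-i+1$. Hence $j-i<d$. Thus each TGD occurs at most $d$ times among $\rho_k,\dots,\rho_h$, and $h<k+d|\Sigma|$. □

**Proof of Theorem 3.** For (a) we use Marnette's critical instance [16], which consists of all atoms over the constants of $\Sigma$ and one parameter $\star$. Replacing every parameter by $\star$ preserves depth and maps each run into the finite Skolem chase of this instance. Part (b) is Lemma 2. Part (c) follows from Lemmas 2 and 3 by induction on $|\Sigma|$.

The Skolem chase of $\Sigma_0$ on $\{S(a),H(a)\}$ contains $S(f(a)),S(f(f(a))),\dots$, where $f=f_{\beta_1,y}$. Examples 1 and 2 give the remaining assertions. □

### 3.5 An Algorithmic Approach

A *$k$-trigger* is a trigger whose body has only terms of depth at most $k$. A *$k$-run* uses only $k$-triggers. By considering the first batch that exceeds depth $k$, we see that $\Sigma\notin D[k]$ if and only if some trigger of a $k$-run outputs a term of depth $k+1$. We therefore compute the triggers that occur in $k$-runs.

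Let $par(\tau)$ be the set of parameters of $\tau$. For a $k$-trigger it has at most $w=2N^{k+2}$ elements. A *pattern* is a nonempty set of at most $N$ atoms whose arguments are variables of $\Sigma$ or terms of depth at most $k+1$. Let $Pat(C)$ be the set of patterns whose parameters lie in $C$. We identify a ground atom with its singleton pattern.

Points in time are rational numbers. We color them with the constraints of $\Sigma$ so that each color is dense.

**Definition 6.** A *clock* on $C$ is a map $\theta:Pat(C)\to\mathbb Q\cup\{\pm\infty\}$ such that, for patterns in $Pat(C)$:

- (C1) $\theta(q)\le\theta(q')$ if $q'$ arises from $q$ by substituting a term for a variable;
- (C2) $\theta(q_1\cup q_2)\le\max(\theta(q_1),\theta(q_2))$ if $q_1$ and $q_2$ share no variable.

A *state* is a pair $(\tau,\theta)$ of a $k$-trigger and a clock on $par(\tau)$. Its *time* is $\theta(test(\tau))$. The time must be a rational colored with the constraint of $\tau$, and $\theta(A)$ must be at most this time for all $A\in out(\tau)$.

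**Definition 7.** The *derivable* states form the least set containing every state $(\tau,\theta)$ in which each $A\in body(\tau)$ satisfies one of the following.

1. $A$ is over base values and $\theta(A)=-\infty$.
2. There is a derivable state $(\tau',\theta')$ of smaller time such that $A\in out(\tau')$, and $\theta$ and $\theta'$ agree on $Pat(par(\tau)\cap par(\tau'))$.

**Lemma 4.** A trigger occurs in a $k$-run if and only if it belongs to a derivable state.

**Proof.** Given a $k$-run $J_0,\dots,J_m$, choose rationals $t_1<\dots<t_m$ with the colors of its batches, and put $t_0=-\infty$. Let $\theta(q)=t_i$ for the least $i$ such that $q$ has a match in $J_i$, and let $\theta(q)=+\infty$ if there is none. Then (C1) and (C2) hold. Restricting $\theta$ turns each trigger of batch $i$ into a state of time $t_i$. These states are derivable by induction on $i$.

Conversely, take a finite derivation tree of a derivable state, with states $(\tau_v,\theta_v)$ at its nodes. For each parameter $c$, consider the nodes whose triggers contain $c$. In each connected component of this set of nodes, rename $c$ to a separate new parameter. Each state is renamed injectively, and adjacent nodes rename their common parameters alike. So we still have a derivation tree.

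Write $C_v=par(\tau_v)$. The nodes containing any given parameter now form a connected set. A pattern in $Pat(C_u)\cap Pat(C_v)$ therefore belongs to the domain of every clock on the path from $u$ to $v$. Hence all clocks are restrictions of one partial map $\theta$.

Let $J_0$ consist of the body atoms justified by alternative 1. Group the triggers into batches by their times, in increasing order. Triggers of equal time belong to the same constraint. Let $J_{<t}$ consist of $J_0$ and the outputs of all nodes of time less than $t$. It contains the bodies of the triggers of time $t$. Every atom $A\in J_{<t}$ lies in some $Pat(C_u)$ and satisfies $\theta(A)<t$.

*Claim. If $q\in Pat(C_v)$ has a match $g$ in $J_{<t}$, then $\theta(q)<t$.*

For each atom $a\in q$ choose a node $u_a$ with $g(a)\in Pat(C_{u_a})$. We use induction on the number of variables of $q$ plus $\sum_{a\in q}(1+dist(v,u_a))$.

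- If all parameters of $g(x)$ lie in $C_v$ for some variable $x$, substitute $g(x)$ for $x$. Apply the induction hypothesis and (C1).
- If $q$ splits into two nonempty disjoint parts without common variables, apply the induction hypothesis and (C2).
- If $q$ is one ground atom, it belongs to $J_{<t}$, and we are done.
- Otherwise every atom of $q$ has a variable, the atoms are connected through shared variables, and each $g(x)$ has a parameter outside $C_v$. The nodes containing that parameter lie in one component of the tree without $v$. It follows that all $u_a$ lie in the same component. Let $v'$ be the neighbor of $v$ in it. Each parameter of $q$ lies in $C_v$ and in some $C_{u_a}$, and hence in $C_{v'}$. So $q\in Pat(C_{v'})$, and the induction hypothesis applies at $v'$.

This proves the claim. The test of a trigger of time $t$ has clock value $t$, so it has no match in $J_{<t}$. Thus we have a $k$-run. A permutation of the parameters restores the original trigger at the root. □

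**Theorem 4.** For sets of TGDs and EGDs, membership in $D[k]$ can be decided in time $2^{2^{N^{O(k)}}}$. For TGD sets in $D[k]$, the exponent $e(\Sigma)$ of Theorem 2 can be computed within the same bound.

**Proof.** By the usual back-and-forth argument, every increasing color-preserving map between finite sets of rationals extends to an automorphism of the colored order. Derivability is invariant under these automorphisms and under permutations of the parameters. It therefore depends only on the *description* of a state. This consists of the trigger, written over $w$ fixed parameters, and the relative order and colors of the clock values, with infinite values marked as such.

A pair of states has a similar joint description over $2w$ parameters. Since the colors are dense, every such description is realized. Over $2w$ parameters there are $P=2^{N^{O(k)}}$ patterns and $k$-triggers, and so there are $(NP)^{O(P)}$ descriptions.

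All conditions of Definitions 6 and 7 can be checked on descriptions. For alternative 2, enumerate the joint descriptions whose first component is the given one and whose second component is already known to be derivable. The least fixed point is thus computed in time polynomial in the number of descriptions. By Lemma 4 it lists the triggers of all $k$-runs, up to renaming. This decides membership. If $\Sigma\in D[k]$, every run is a $k$-run, and $e(\Sigma)$ can be read off the list. □

## 4 Lower Bounds

All our lower bounds use one simulation. It prevents chase steps by supplying a dummy witness, a device related to the emergency brake of [15].

### 4.1 Simulating a Machine

Let $M$ be an alternating Turing machine, started on the empty tape, that never moves left of its first cell. A configuration is a word $\#u\#$ over an alphabet $\Gamma$, where $u$ contains no $\#$ and exactly one symbol that carries a state. The initial configurations are $\#\iota\sqcup\dots\sqcup\#$. The inner cells of the two successors are given by functions $\delta_1,\delta_2:\Gamma^3\to\Gamma$. An attempt to move onto $\#$ rejects. Thus $M$ accepts if and only if some initial configuration is accepting.

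The relation Conf occurs in no head. Every other relation has an additional first argument, its *context*. The *start rule* is $\to\exists g\,\mathrm{Start}(g)$. In all TGDs below the context is the variable $g$, and we omit it from the notation.

An *address module* is a set of such TGDs whose heads use only new relations, the relations First and Next, and atoms of the form Out(g,z). Addresses p may be tuples. Given a module, we add the following TGDs, for all symbols $a,b,d\in\Gamma$ and $j\in\{1,2\}$.

*Choosing symbols.*

- First(p) → Addr(p) and Next(p,p′) → Addr(p′)
- Conf(c), Addr(p) → Pick$_a$(c,p,g)
- $\bigwedge_{b\ne a}$ Pick$_b$(c,p,g) → ∃z Pick$_a$(c,p,z), the *choice rule*
- Pick$_a$(c,p,z) → Out(g,z)
- Pick$_a$(c,p,z), Out(g,z) → Sym$_a$(c,p)

*Checking configurations* (here $b\neq\#$).

- First(p), Sym$_\#$(c,p) → In(c,p)
- In(c,p), Next(p,p′), Sym$_b$(c,p′) → In(c,p′)
- First(p), Next(p,p′), Sym$_\#$(c,p), Sym$_\iota$(c,p′) → Scan$_0$(c,p′)
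- Scan$_0$(c,p), Next(p,p′), Sym$_\sqcup$(c,p′) → Scan$_0$(c,p′)
- Scan$_0$(c,p), Next(p,p′), Sym$_\#$(c,p′) → Init(c)
- First(p), Sym$_\#$(c,p), Sym$_\#$(c′,p) → Scan$_j$(c,c′,p)
- Scan$_j$(c,c′,p), Next(p,p′), Next(p′,p″), Sym$_a$(c,p), Sym$_b$(c,p′), Sym$_d$(c,p″), Sym$_{\delta_j(a,b,d)}$(c′,p′) → Scan$_j$(c,c′,p′)
- Scan$_j$(c,c′,p), Next(p,p′), Sym$_\#$(c,p′), Sym$_\#$(c′,p′) → Step$_j$(c,c′)

*Accepting.*

- In(c,p), Sym$_a$(c,p) → Win(c), if $a$ carries an accepting state
- In(c,p), Sym$_a$(c,p), Step$_j$(c,c′), Win(c′) → Win(c), if the state is existential
- In(c,p), Sym$_a$(c,p), Step$_1$(c,c′), Win(c′), Step$_2$(c,c″), Win(c″) → Win(c), if it is universal
- Init(c), Win(c) → Acc
- Acc → ∃y Out(y,y), the *final rule*

A context is *fresh* if it is a null created by the chase. The initial instance has no atoms in a fresh context.

A module is *sound* if, in every fresh context $g$ where Out(g,g) is absent, First holds for at most one address and Next is a partial function. It *supplies* $L$ if, given a suitable finite set of Conf atoms, it can extend any fresh context holding only Start by a Next-path of $L$ distinct addresses beginning at First, without deriving Out(g,g).

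**Lemma 5.**

(a) If the module is sound and the final rule fires in a fresh context, then $M$ accepts.

(b) Suppose $M$ accepts within $L-2$ cells and the module supplies $L$. Given a suitable finite set of Conf atoms, the final rule can be made to fire in any fresh context holding only Start.

**Proof.** (a) When the rule fires, Out(g,g) is absent. So every atom Sym$_a$(c,p) stems from an atom Pick$_a$(c,p,z) with $z\ne g$, and hence from the choice rule. The body of the choice rule for $a$ satisfies the head of the choice rule for every $b\ne a$. Each pair $(c,p)$ therefore has at most one symbol.

Say that $c$ *spells* a word if its first symbols along the unique Next-path from First form that word. The checking rules follow this path. So Init(c) implies that $c$ spells an initial configuration. If $c$ spells a configuration $K$, then In(c,p) holds only for cells of $K$, and Step$_j$(c,c′) implies that $c'$ spells the $j$-th successor of $K$. By induction on the derivation, Win(c) then implies that $K$ is accepting. Hence $M$ accepts.

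(b) Provide one Conf value for each configuration of an accepting computation, and build the addresses. For a cell with symbol $a$, derive Pick$_b$(c,p,g) for all $b\neq a$, apply the choice rule, and derive Sym$_a$(c,p) from the new null. Then derive Acc. All Out atoms in this context have the form Out(g,z) with $z\ne g$, so the final rule applies. □

### 4.2 The Complexity of Membership

**Theorem 5.** Membership in $D[k]$ is 2EXPTIME-complete for every fixed $k\ge2$. It is 3EXPTIME-complete if $k$ is part of the input in unary. Both lower bounds hold for single-head TGDs.

**Proof.** The upper bounds follow from Theorem 4. Alternating exponential and doubly exponential space equal 2EXPTIME and 3EXPTIME, respectively [5]. We build the input into $M$.

For space $2^n-2$, addresses are $n$-tuples over the constants 0 and 1. The module derives Bit(0), Bit(1) and First(0…0) from Start. For $0\le i<n$ it contains
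$$\mathrm{Start},\mathrm{Bit}(x_1),\dots,\mathrm{Bit}(x_i)\to\mathrm{Next}(x_1\dots x_i01\dots1,\ x_1\dots x_i10\dots0).$$
It is sound and supplies $2^n$. Here $k\ge2$ is arbitrary.

For space $2^{2^n}-2$ we use repeated squaring, as in [2]. From Start derive El$_0$(0), El$_0$(1), First$_0$(0), Last$_0$(1) and Next$_0$(0,1). For $i<n$ add

- El$_i$(x), El$_i$(y) → ∃z Pair$_i$(x,y,z)
- Pair$_i$(x,y,z) → El$_{i+1}$(z)
- Pair$_i$(x,x,z), First$_i$(x) → First$_{i+1}$(z), and likewise for Last
- Pair$_i$(x,y,z), Pair$_i$(x,y′,z′), Next$_i$(y,y′) → Next$_{i+1}$(z,z′)
- Pair$_i$(x,y,z), Pair$_i$(x′,y′,z′), Next$_i$(x,x′), Last$_i$(y), First$_i$(y′) → Next$_{i+1}$(z,z′).

Let First and Next be the relations of level $n$. In a fresh context each pair receives at most one null, and the pairs are ordered lexicographically. So the module is sound and supplies $2^{2^n}$. Here we put $k=n+2$.

In both cases add Out(y,y) → ∃z $L_1$(y,z), and $L_i$(x,y) → ∃z $L_{i+1}$(y,z) for $1\le i<k-1$. The relations $L_i$ have no context.

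On any instance, a context is a base value or the null of the start rule, which has depth 1. Address values have depth 0 in the first module and at most $n+1$ in the second. So the nulls of the module and of the choice rules have depth at most $k$.

In an atom Out(y,y), the value $y$ has depth 2 if the final rule created it in the fresh context, and depth at most 1 otherwise. The last $k-1$ TGDs add at most $k-1$ to this depth, and they can add exactly $k-1$ to a newly created $y$. By Lemma 5, some chase sequence reaches depth $k+1$ if and only if $M$ accepts. Theorem 1(b) completes the reduction. □

### 4.3 Limits of Decidable Hierarchies

If membership in a hierarchy is decidable from $\Sigma$ and the level, then its union is recursively enumerable. The next theorem therefore rules out two natural strengthenings of Theorem 1(b).

**Theorem 6.** The following classes are not recursively enumerable.

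(a) The sets of TGDs with at most two head atoms whose chase sequences have bounded depth over all instances. The same holds for the fixed depth bound 2.

(b) The sets of single-head TGDs whose chase sequences have polynomially bounded length.

**Proof.** We reduce from non-acceptance of $M$ on the empty tape. To the simulation add a rule that derives Start in context $y$ from Out(y,y) in context $g$. We use sound modules that supply every $L$.

If $M$ accepts, Lemma 5(b) can be applied again and again, each time in the context just created. This gives an infinite chase sequence. Its depth is unbounded, by the count in the proof of Theorem 1.

Suppose now that $M$ does not accept, and consider an instance with $n$ values. By Lemma 5(a), the final rule fires only in base contexts. Every context is thus a base value, the null of the start rule, or a null created by the final rule in a base context. There are $O(n)$ contexts, all of depth at most 1.

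(a) Use the module

- Start → First(0)
- Start, Conf(p), Conf(p′) → Link(p,p′,g)
- Link(p,p′,g) → ∃z Link(p,p′,z), Done(p)
- Link(p,p′,z) → Out(g,z)
- Link(p,p′,z), Out(g,z) → Next(p,p′).

The third rule applies to a match of its body exactly when Done(p) is absent. So it fires at most once for each $p$, with a freely chosen $p'$. The module is therefore sound and supplies every $L$. Addresses are base values, so all nulls have depth at most 2.

(b) Use the module

1. Start → First(0) and Start → Ready(0)
2. Ready(u) → ∃v Succ(u,v,v)
3. Succ(u,v,v) → Out(g,v) and Succ(u,v,v), Out(g,v) → Next(u,v)
4. Succ(u,v,v), Conf(c) → ∃z Tag(u,c,z)
5. Succ(u,v,v), Conf(c) → Walk(v,v,c)
6. Walk(v,u′,c), Succ(u,u′,u′), Tag(u,c,z) → Succ(v,z,g)
7. Walk(v,u′,c), Succ(u,u′,u′), Tag(u,c,z), Succ(v,z,g) → Walk(v,u,c)
8. Walk(v,0,c) → Tag(v,c,g) and Tag(v,c,g) → Ready(v).

In a fresh context without Out(g,g), every Next atom stems from rule 2, which fires at most once for each $u$. So the module is sound.

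To supply $L$, put $v_0=0$ and create $v_1$. Given $v_j$, take an unused Conf value $c_j$ and apply rule 4 to $(v_i,c_j)$ for all $i<j$. Walk back to 0 using the new nulls, derive Ready($v_j$), and create $v_{j+1}$. Rule 3 turns this chain into a Next-path.

It remains to bound the length of an arbitrary chase sequence. Fix a context $g$. Tracing the rules shows that the first displayed argument of a Ready, Walk or Succ atom is a base value, $g$, or a null of rule 2 in this context. The same holds for every address. The nulls of rule 2 thus form $O(n)$ chains $v_1,\dots,v_m$, where $v_{j+1}$ is created from $v_j$.

Let $j<m$. Before rule 2 fired on $v_j$, the atoms Walk($v_j$,0,$c_j$) and Tag($v_j$,$c_j$,g) were derived for some Conf value $c_j$. The only Succ atom ending in $v_{i+1}$ is Succ($v_i$,$v_{i+1}$,$v_{i+1}$). So for each $1\le i<j$, the walk used atoms Tag($v_i$,$c_j$,z) and Succ($v_j$,z,g). Here $z\ne g$, since otherwise rule 2 could not have fired on $v_j$. Thus rule 4 fired on $(v_i,c_j)$.

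The body of this step satisfies rule 2 for $v_i$. So the step came after rule 2 fired on $v_i$, when Tag($v_i$,$c_i$,g) was already present. Hence $c_j\ne c_i$, and $m\le n+1$.

So rule 2 creates $O(n^3)$ nulls over all contexts. The frontier values of all other existential rules are base values, contexts, or nulls of rule 2. There are therefore polynomially many nulls and atoms, and each step adds an atom. □

## 5 An Application

A chase sequence is *Datalog-first* if it applies non-full TGDs only when all full TGDs hold. RMFA [3] exploits this strategy. We recall it for constant-free TGDs.

Let $\tau$ be a trigger of a non-full TGD whose terms are built from $\star$. Rename the occurrences of $\star$ in the values of its variables to distinct new parameters, obtaining $\tau^\circ$. Let $U(\tau)$ consist of $body(\tau^\circ)$ and, for each subterm $f_{\alpha,y}(\bar t)$ in it, the body and output of $\alpha$ with frontier values $\bar t$ and new parameters for the other body variables. The trigger $\tau$ is *blocked* if $test(\tau^\circ)$ has a match in the closure of $U(\tau)$ under the full TGDs.

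Close the critical instance under the triggers of full TGDs and the unblocked triggers of the other TGDs. The set $\Sigma$ is RMFA if no function symbol is nested within itself in the result.

**Definition 8.** A trigger of a non-full TGD is *$k$-blocked* in $J$ if its test has a match in the closure, under the full TGDs, of a nonempty subset of $J$ with at most $k$ atoms. A TGD set is in $D^{\mathrm{df}}[k]$ if every run that applies no $k$-blocked trigger has depth at most $k$.

**Theorem 7.** Membership in $D^{\mathrm{df}}[k]$ is decidable, and it implies a polynomial bound on all Datalog-first chase sequences. Every constant-free RMFA set of TGDs lies in some $D^{\mathrm{df}}[k]$. The set $\Sigma_0$ lies in $D^{\mathrm{df}}[1]$ and is not RMFA.

**Proof.** A Datalog-first sequence applies no $k$-blocked trigger. So the count in the proof of Theorem 1 gives the polynomial bound.

For decidability, allow patterns with up to $N+k$ atoms and $kN$ additional variables. For a trigger $\tau$ of a non-full TGD, consider the patterns with at most $k$ atoms whose arguments are variables, constants of $\Sigma$, or frontier values of $\tau$. Let $B(\tau)$ contain those whose closure under the full TGDs, with variables treated as values, has a match of $test(\tau)$. Then $\tau$ is $k$-blocked in $J$ exactly if a member of $B(\tau)$ has a match in $J$.

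Require of a state that $\theta(q)$ be at least its time for all $q\in B(\tau)$. The clocks constructed from runs without $k$-blocked triggers satisfy this. Conversely, the claim in Lemma 4 shows that no such $q$ has a match before that time. So Lemma 4 holds for these runs, and the algorithm of Theorem 4 applies.

Let $\Sigma$ be RMFA, and let $K$ be the finite closure of the critical instance described above. Choose $k$ at least the depth of $K$, and at least $|U(\tau)|$ for all triggers $\tau$ of non-full TGDs with body in $K$. We show by induction that replacing all parameters by $\star$ maps every run without $k$-blocked triggers into $K$.

This is clear for triggers of full TGDs. Let $\sigma$ be any other trigger, with image $\tau$. Each function subterm in $body(\sigma)$ has an earlier creator, whose body and output are present. Hence $U(\tau)$ maps homomorphically into the current instance, by a map that sends $\tau^\circ$ to $\sigma$. If $\tau$ were blocked, $\sigma$ would be $k$-blocked. So $out(\tau)\subseteq K$.

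Finally, $\Sigma_0\in D[1]\subseteq D^{\mathrm{df}}[1]$. For the triggers of $\beta_1$ on $\star$ and on $f(\star)$, the sets $U$ are $\{S(c)\}$ and $\{S(c),E(c,f(c)),S(f(c))\}$. They contain no $H$ atom, so their closures have no further $E$ atoms. Neither trigger is blocked, and $f(f(\star))$ is created. □

## 6 Conclusions

We extended the polynomial termination guarantee of [17] to a decidable hierarchy that, on TGDs, strictly contains both the $T$-hierarchy and Skolem termination. For single-head TGDs it captures bounded null depth exactly and gives the exact exponent of the chase length. We determined the complexity of its levels and showed that its exactness cannot be extended to two head atoms or to all polynomially bounded sets.

Two questions remain open. The first is whether a finer treatment of EGDs gives a hierarchy that also contains all sets with EGDs in $T[k]$. The second is which natural restrictions on the constraints make the membership test cheaper.
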